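\documentclass[journal,onecolumn,12pt]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\rank}{\mathrm{rank}}

\title{Rank Determination for Sampled Tensors Is Inapproximable Already at Rank Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unknown rank of a sampled tensor can be bounded from above by the rank of a completion. We ask how good such a bound can be if it must be computed in polynomial time. We show that it can be off by a power of the input size even when the true rank is a small constant. Given $m$ entries of a high-order $2\times\cdots\times2$ tensor, it is NP-hard under randomized reductions to distinguish whether there is a completion of tensor-train (TT) rank at most $2$ or every real tensor with the observed signs has TT rank above $m^{1/3-\epsilon}$. For CP rank the gap is $4$ versus $m^{1/2-\epsilon}$. For completions with bounded entries we determine the exact exponents. The gaps become $2$ versus $m^{1/2-\epsilon}$ for TT rank and $4$ versus $m^{1-\epsilon}$ for CP rank, while bounded completions of TT rank $O(m^{1/2+\epsilon})$ and of CP rank at most $m$ can always be found efficiently. Below these thresholds it is hard even to fit the data noticeably better than the zero tensor does. Polynomial gaps persist when the algorithm may reorder the modes or choose an arbitrary tree format.

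\

\begin{IEEEkeywords}
Low-rank tensor completion, rank estimation, CP rank, tensor-train rank, hierarchical Tucker rank, hardness of approximation, sign rank.
\end{IEEEkeywords}
\end{abstract}

\newpage

\section{Introduction}

Most methods for completing a low-rank matrix or tensor take the rank as an input, although in applications it is rarely known. Ashraphijuo, Wang and Aggarwal \cite{AWA} proposed to estimate it from a completion. For generic data and suitable sampling patterns, they use the rank of any completion as an upper bound on the true rank, and in the scalar-rank models a completion of minimum rank gives the true rank. Minimizing the rank is NP-hard, so in practice one uses a suboptimal completion. Their experiments on matrices show that the resulting bound is often almost exact. This raises the question of what an efficient method can guarantee. If the data has rank $2$, can we always certify rank $10$, or at least a rank that is polynomial in the number of parameters of the data?

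Earlier hardness results leave this open. Peeters \cite{Peeters} showed that rank-$3$ matrix completion is NP-hard. Assuming the hardness of approximate graph coloring, Hardt, Meka, Raghavendra and Weitz \cite{HMRW} obtained arbitrary constant gaps for completions with bounded entries. Chawin and Haviv \cite{CH1,CH2} proved NP-hardness of the gap $r$ versus $2^{(1-o(1))r/2}$, for large constant $r$, for positive semidefinite or bounded completions. The CP rank of a fully observed tensor is NP-hard to compute \cite{Hastad} and to approximate within a constant slightly above one \cite{Swernofsky}. Polynomial gaps are known for the related problem of finding a small deterministic automaton consistent with a sample \cite{PW,CLN}. There the optimum grows with the input, and the competitor cannot use real weights or cancellation. To our knowledge, no published result for completion combines a constant promised rank with a polynomial gap.

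In this paper we prove such gaps for the CP and tensor-train (TT) models. In the following table $m$ is the number of observed entries and $\epsilon>0$ is arbitrary. It is NP-hard, under randomized reductions, to distinguish the promised rank from either of the two lower bounds.

\begin{center}
\begin{tabular}{c|c|c|c|c}
 & Promised & Lower bound, & Lower bound, & Efficiently achievable\\
Model & rank & all completions & bounded completions & with bounded entries\\ \hline
CP & $4$ & $m^{1/2-\epsilon}$ & $m^{1-\epsilon}$ & $m$\\
TT & $2$ & $m^{1/3-\epsilon}$ & $m^{1/2-\epsilon}$ & $O(m^{1/2+\epsilon})$
\end{tabular}
\end{center}

The last column needs no promise on the data. Hence, for bounded completions, knowing that the data has TT rank $2$ does not improve the worst-case exponent at all. The promise cannot be lowered, since rank one is easy for our $\pm1$ data. Our tensors have order $d\le m^{\epsilon}$, so no rank bound polynomial in $d$ can be guaranteed either. The order does grow with the input, and the sampling pattern is not uniform. We make no claim about tensors of fixed order.

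A small example shows where the gap comes from. For binary vectors $u$ and $v$, the tensor $(-1)^{(a\cdot u)(b\cdot v)}$, whose modes are the bits of $a$ followed by the bits of $b$, has TT rank at most $2$. If we replace $uv^{\top}$ by a matrix $\mathbf Z$ of rank $R$ over $\F_2$, the tensor $(-1)^{a^{\top}\mathbf Zb}$ contains a Hadamard matrix of order $2^R$. Thus real rank is exponential in rank over $\F_2$. We construct a space of binary matrices that either contains a rank-one matrix or has only nonzero elements of superlogarithmic rank. We then sample entries that can be computed from the space alone. In the second case a spectral argument rules out every low-rank tensor, whether or not it comes from a matrix in the space.

Several of the ingredients have a history. Rank gaps for matrix spaces were obtained from moment matrices by Guruswami, Ren and Tang \cite{GRT}, with a constant gap in polynomial time and larger gaps in superpolynomial time. Hair and Sahai \cite{HS} use weighted moments to get a polylogarithmic gap over exponentially large prime fields. Powers of an encoded assignment also appear in the hardness proof for the closest vector problem in \cite{CVP}. We need a superlogarithmic gap over $\F_2$ in polynomial time, and we prove one in this spirit. Testing a binary matrix with random rank-one queries goes back at least to Khot and Saket \cite{KS}. Our lower bound for unbounded completions adapts Forster's method \cite{Forster}. Passing from a hard distribution to a finite sample is a standard step in the hardness of learning; see, e.g., \cite{Hirahara}.

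Section \ref{models} defines the models and the problem. Section \ref{scalar} treats the scalar ranks, first for binary matrix spaces and then for CP tensors. Section \ref{vector} treats TT and tree ranks and gives the matching algorithm. Section \ref{concl} concludes.

\section{Data Models and Problem Statement}\label{models}

\subsection{Tensor Models}

Let $\mathcal X\in\mathbb R^{n\times\cdots\times n}$ be a $d$-way tensor. We only use $n=2$ and $n=4$. For a set $I$ of modes, the {\em unfolding along $I$} is the matrix with rows indexed by $\vec x_I$, columns indexed by $\vec x_{I^c}$ and entries $\mathcal X(\vec x)$.

\subsubsection{CP Decomposition}
The CP rank of $\mathcal X$ is the least $K$ such that $\mathcal X$ is a sum of $K$ outer products of vectors. Such a sum has $ndK$ parameters, and all its unfoldings have rank at most $K$.

\subsubsection{TT Decomposition}
The TT rank vector lists the ranks of the unfoldings along $\{1,\dots,i\}$ for $1\le i<d$. We call its largest component the TT rank. If the TT rank is at most $K$, then $\mathcal X(\vec x)=\mathbf A_1(x_1)\cdots\mathbf A_d(x_d)$ for matrices with at most $K$ rows and $K$ columns \cite{Oseledets}. This uses at most $ndK^2$ parameters.

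\subsubsection{Tree Decomposition}
Consider a tree whose leaves are the modes and whose inner vertices have degree three. Each edge splits the modes in two and so defines an unfolding. The ranks of these unfoldings form the hierarchical Tucker rank vector. The {\em tree rank} is the largest component of this vector, minimized over all trees, of which there are at most $(2d)^d$. A tensor of tree rank at most $K$ is a contraction of $K\times K\times K$ cores at the inner vertices and $n\times K$ matrices at the leaves \cite{HK,Grasedyck}. For $n\le4$ this uses at most $5dK^3$ parameters.

In all three models, each entry is a polynomial of degree at most $2d$ in the parameters.

\subsection{Problem Statement}

A sampled tensor $\mathcal U_\Omega$ is given as a list of $m$ locations $\vec x\in\Omega$ with values $\mathcal U(\vec x)$. A {\em completion} is a real tensor that takes these values on $\Omega$. A tensor is {\em $B$-bounded} if all its entries lie in $[-B,B]$. We want to approximate the least rank of a completion, or of a $B$-bounded completion.

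Our reductions start from the NP-complete problem of deciding whether a system $\mathcal Q$ of quadratic equations over $\F_2$ in variables $y_1,\dots,y_N$ has a solution. We assume that $\mathcal Q$ includes the equations $y_i^2+y_i=0$, and that $N$ is large. Setting $y_0=1$, we write each $q\in\mathcal Q$ as $q(y)=\sum_{i,j=0}^Nq_{ij}y_iy_j$. The notation $o(1)$ refers to $N\to\infty$.

\section{Scalar-Rank Cases}\label{scalar}

\subsection{Binary Matrix Spaces}

Let $\F$ be the field with $2^{N+1}$ elements, which can be constructed in polynomial time \cite{Shoup}. Fix a basis $\theta_0=1,\theta_1,\dots,\theta_N$ of $\F$ over $\F_2$. The first lemma is a form of the classical Moore determinant argument.

\begin{lemma}\label{moore}
Let $z_0,\dots,z_N$ be vectors in a vector space over $\F$ whose $\F_2$-span has dimension at most $R$. Then every $z_i$ is an $\F$-linear combination of the $R$ vectors $\sum_{l}\theta_l^{2^a}z_l$, $0\le a<R$.
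\end{lemma}

\begin{proof}
Let $b_1,\dots,b_r$ be a basis of the $\F_2$-span, and write $z_l=\sum_k\lambda_{lk}b_k$ with $\lambda_{lk}\in\F_2$. The matrix $(\lambda_{lk})$ has rank $r$, so the elements $\eta_k=\sum_l\lambda_{lk}\theta_l$ are independent over $\F_2$. Moreover, $\sum_l\theta_l^{2^a}z_l=\sum_k\eta_k^{2^a}b_k$. The matrix $(\eta_k^{2^a})_{0\le a<r,\,1\le k\le r}$ is invertible. Otherwise a nonzero polynomial $\sum_{a<r}\gamma_at^{2^a}$ would vanish on all $2^r$ elements of the $\F_2$-span of the $\eta_k$. We can therefore solve for the $b_k$.
\end{proof}

The next lemma extracts a solution from a moment matrix of low rank; compare \cite{GRT}.

\begin{lemma}\label{halve}
Let $R\ge1$ and $h\ge2\lfloor\log_2R\rfloor+2$. Let $\Lambda$ be an $\F$-linear functional on the polynomials in $\F[y_1,\dots,y_N]$ of degree at most $2h$. Suppose that

(i) $\Lambda(1)\ne0$;

(ii) $\Lambda(pq)=0$ whenever $q\in\mathcal Q$ and $\deg p\le2h-2$;

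(iii) the bilinear form $\Lambda(pp')$ on polynomials of degree at most $h$ has rank at most $R$.

\noindent Then $\mathcal Q$ has a solution.
\end{lemma}

\begin{proof}
We use induction on $R$. Call $y_j$ and $1+y_j$ literals. Suppose first that, for some $i$ and some literals $\ell,\ell'$, the polynomials $C=y_i\ell$ and $C'=(1+y_i)\ell'$ satisfy $\Lambda(C)\ne0$ and $\Lambda(C')\ne0$. For $p,p'$ of degree at most $h-2$, the equations $y_j^2+y_j=0$ give
\[
\Lambda(Cp\cdot C'p')=0,\qquad \Lambda(Cp\cdot Cp')=\Lambda(Cpp'),\qquad \Lambda(C'p\cdot C'p')=\Lambda(C'pp').
\]
So the ranks of the forms $\Lambda(Cpp')$ and $\Lambda(C'pp')$ add up to at most $R$. Both ranks are positive. Hence $R\ge2$, and one of the functionals $\Lambda(C\,\cdot)$ and $\Lambda(C'\,\cdot)$ satisfies the hypotheses with parameters $\lfloor R/2\rfloor$ and $h-2$.

Otherwise, for every $i$ there is $y_i^*\in\F_2$ such that $\Lambda((y_i+y_i^*)\ell)=0$ for all literals $\ell$, and hence for all $\ell$ of degree at most one. For a quadratic $q$, the polynomial $q-q(y^*)$ is a sum of such products. Thus $0=\Lambda(q)=\Lambda(1)q(y^*)$ for every $q\in\mathcal Q$, and $y^*$ is a solution.
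\end{proof}

The full moment matrix in Lemma \ref{halve} has size $N^{\Theta(h)}$, which is too large for us. We keep only sparse powers of one field element, and use Lemma \ref{moore} to recover the other moments.

\begin{proposition}\label{gap}
Let $R=\lceil(\log_2N)^2\rceil$. From $\mathcal Q$ one can compute in polynomial time a basis of a subspace $\mathcal L\subseteq\F_2^{n_1\times n_2}$, with $n_1\ge N$, such that the following hold.

(i) If $\mathcal Q$ has a solution, then $\mathcal L$ contains a rank-one matrix whose upper left entry is $1$.

(ii) If $\mathcal Q$ has no solution, then every nonzero matrix in $\mathcal L$ has rank greater than $R$.
\end{proposition}

\begin{proof}
Put $h=2\lfloor\log_2R\rfloor+2$ and $V=R+20h$. Let $\wt(e)$ be the number of ones in the binary expansion of an integer $e\ge0$, so that $\wt(e+e')\le\wt(e)+\wt(e')$. Define
\[
\mathcal E=\{0\le e<2^{3V}:\wt(e)\le10h\},\qquad \mathcal C=\{0\le c<2^{V}:\wt(c)\le h\}.
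\]
Both sets have size $2^{O((\log\log N)^2)}$. The top $V$ of the $3V$ bits of an element of $\mathcal E$ are not all ones. Consequently,
\begin{equation}\label{carry}
e\in\mathcal E,\quad 0\le c<2^{2V}\quad\Longrightarrow\quad e+c<2^{3V}.
\end{equation}
Let $\mathcal T$ be the set of integers $e+2^sc$ with $e\in\mathcal E$, $c\in\mathcal C$ and $0\le s\le2V$.

{\em Construction.} Consider binary matrices $\mathbf Z$ with rows $(i,e,k)$ and columns $(j,c,l)$, where $0\le i,j,k,l\le N$, $e\in\mathcal E$ and $c\in\mathcal C$. The first row and the first column are indexed by $(0,0,0)$. We regard column $(j,c,l)$ as a vector $z_{j,c,l}$ over $\F$ with coordinates
\[
z_{j,c,l}(i,e)=\sum_k\theta_k\,\mathbf Z\big((i,e,k),(j,c,l)\big).
\]
The $\F_2$-span of these vectors has dimension $\rank(\mathbf Z)$. Let $\mathcal L$ consist of those $\mathbf Z$ for which there are elements $\mu_{ij}(E)=\mu_{ji}(E)\in\F$, $E\in\mathcal T$, satisfying
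\begin{align}
\sum_l\theta_l^{2^s}z_{j,c,l}(i,e)&=\mu_{ij}(e+2^sc), &&0\le s\le2V,\label{c1}\\
z_{j,0,0}(i,e)&=\mu_{ij}(e),\label{c2}\\
\sum_j\theta_j^{2^a}\mu_{ij}(e)&=\mu_{i0}(e+2^a), &&0\le a<R,\label{c3}\\
\sum_{i,j}q_{ij}\mu_{ij}(e)&=0, &&q\in\mathcal Q,\label{c4}
\end{align}
for all $e\in\mathcal E$, $c\in\mathcal C$ and all values of the remaining free indices. These are polynomially many $\F_2$-linear conditions, so Gaussian elimination gives a basis of $\mathcal L$.

{\em Proof of (i).} Let $y$ be a solution and put $\alpha=\sum_{i=0}^N\theta_iy_i$. Write $[\gamma]_k$ for the $k$-th coordinate of $\gamma\in\F$ in our basis. Take
\[
\mathbf Z\big((i,e,k),(j,c,l)\big)=y_i[\alpha^e]_k\cdot y_j[\alpha^c]_l,\qquad \mu_{ij}(E)=y_iy_j\alpha^E.
\]
Since $\sum_l\theta_l^{2^s}[\gamma]_l=\gamma^{2^s}$, equations \eqref{c1}--\eqref{c4} hold. This matrix has rank one and upper left entry $1$.

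{\em Proof of (ii).} Let $\mathbf Z\in\mathcal L$ be nonzero and of rank at most $R$. We show that $\mathcal Q$ has a solution. By \eqref{c1}, for fixed $i,j,s$,
\begin{equation}\label{lowrank}
\rank_{\F}\big(\mu_{ij}(e+2^sc)\big)_{e\in\mathcal E,\,c\in\mathcal C}\le R.
\end{equation}

We first find a nonzero moment whose exponent has small weight. Choose $j,c$ such that the vectors $z_{j,c,0},\dots,z_{j,c,N}$ are not all zero. By Lemma \ref{moore} and \eqref{c1}, we have $\mu_{ij}(e+2^sc)\ne0$ for some $i$, some $e\in\mathcal E$ and some $s<R$. By \eqref{carry}, this exponent is less than $2^{3V}$. Fix these $i,j$, and let $E$ be the smallest element of $\mathcal T$ with $\mu_{ij}(E)\ne0$. Then $E<2^{3V}$ and $\wt(E)\le11h$.

Suppose that $\wt(E)\ge6h$. Then, for some $s\in\{0,V,2V\}$, at least $2h$ ones of $E$ lie in positions $s,\dots,s+V-1$. Let $\mathcal D$ be the set of integers formed by choosing $h$ of these ones. For $D\in\mathcal D$ we have $D\in2^s\mathcal C$ and $E-D\in\mathcal E$. The matrix $(\mu_{ij}(E-D+D'))_{D,D'\in\mathcal D}$ has nonzero diagonal, and by the minimality of $E$ its entries vanish when $D'<D$. Its rank is therefore $|\mathcal D|\ge\binom{2h}{h}\ge2^h>R$, contradicting \eqref{lowrank}. Hence $\wt(E)<6h$.

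Next we eliminate the indices $i$ and $j$. For a polynomial $f=\sum_ef_et^e\in\F[t]$ with exponents in $\mathcal T$, write $\mu_{ij}[f]=\sum_ef_e\mu_{ij}(e)$. Apply Lemma \ref{moore} to $z_{0,0,0},\dots,z_{N,0,0}$, and use \eqref{c2} and \eqref{c3}. We get polynomials $g_j=\sum_{a<R}\gamma_{ja}t^{2^a}$, $1\le j\le N$, such that, with $g_0=1$,
\begin{equation}\label{elim}
\mu_{ij}(e)=\mu_{i0}[t^eg_j]\qquad\text{for all $i,j$ and all } e\in\mathcal E.
\end{equation}
Call an integer {\em $r$-near} if it equals $E$ plus a sum of at most $r$ terms $2^a$ with $a<R$. By \eqref{carry} and $\wt(E)<6h$, every $4h$-near integer lies in $\mathcal E$. Applying \eqref{elim} twice, together with $\mu_{i0}=\mu_{0i}$, gives
\begin{equation}\label{elim2}
\mu_{ij}(e)=\mu_{00}[t^eg_ig_j]\qquad\text{for all $i,j$ and all $(4h-1)$-near } e.
\end{equation}
Taking $e=E$, we find a $2$-near integer $E'$ with $\mu_{00}(E')\ne0$.

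For $p\in\F[y_1,\dots,y_N]$ of degree at most $2h$, define
\[
\Lambda(p)=\mu_{00}\big[t^{E'}p(g_1,\dots,g_N)\big].
\]
All exponents here are $(2h+2)$-near, and $2h+2\le4h-1$. We have $\Lambda(1)\ne0$. Condition (ii) of Lemma \ref{halve} follows from \eqref{elim2} and \eqref{c4}. Finally, if $p,p'$ have degree at most $h$, then the exponents of $t^{E'}p(g)$ lie in $\mathcal E$ and those of $p'(g)$ lie in $\mathcal C$. So condition (iii) follows from \eqref{lowrank} with $i=j=s=0$. By Lemma \ref{halve}, $\mathcal Q$ has a solution.
\end{proof}

\subsection{CP-Rank Tensor}

\subsubsection{Deterministic Rank Analysis}
\

We define a distribution on observations and bound how well one fixed tensor can fit it. Let $\mathbf Z_1,\dots,\mathbf Z_k$ be the basis from Proposition \ref{gap}, and write $\mathbf Z_\lambda=\sum_j\lambda_j\mathbf Z_j$ for $\lambda\in\F_2^k$. Let $w\in\F_2^k$ list the upper left entries of the $\mathbf Z_j$, and put
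\[
\Phi(a,b)=(a^{\top}\mathbf Z_1b,\dots,a^{\top}\mathbf Z_kb).
\]
Draw $a\in\F_2^{n_1}$, $b\in\F_2^{n_2}$, $c\in\F_2^k$ and $\tau\in\F_2$ uniformly and independently. The location and the value of an observation are
\begin{equation}\label{dist}
\vec x=(a,c,b,c'),\quad\text{where } c'=c+\Phi(a,b)+\tau w,\qquad \sigma=(-1)^\tau.
\end{equation}
Each bit of $\vec x$ is one mode, in the displayed order. Thus $n=2$ and $d=n_1+n_2+2k$.

\begin{lemma}\label{yes}
If $\mathcal Q$ has a solution, there is a $\pm1$ tensor $\mathcal U$ of CP rank at most $4$ and TT rank at most $2$ such that $\mathcal U(\vec x)=\sigma$ for every outcome of \eqref{dist}.
\end{lemma}

\begin{proof}
Let $\mathbf Z_\lambda=uv^{\top}$ be as in Proposition \ref{gap}(i), so that $\lambda\cdot w=1$. Every outcome satisfies $\lambda\cdot(c+c')=(a\cdot u)(b\cdot v)+\tau$. Hence we can take
\[
\mathcal U(a,c,b,c')=(-1)^{\lambda\cdot c+\lambda\cdot c'+(a\cdot u)(b\cdot v)}.
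\]
For bits $s,t$ we have $(-1)^{st}=\frac12\big(1+(-1)^s+(-1)^t-(-1)^{s+t}\big)$. So $\mathcal U$ is a combination of four characters of $\F_2^d$, and each character is an outer product.

An initial segment of $(a,c)$ affects $\mathcal U$ only through an overall sign and its contribution to the bit $a\cdot u$. A final segment of $(b,c')$ affects $\mathcal U$ only through an overall sign and its contribution to the bit $b\cdot v$. So every TT unfolding has rank at most $2$.
\end{proof}

The lower bounds use only the following property of a distribution of $(\vec x,\sigma)$ and a set $I$ of modes. For a map $f$ into a Euclidean space, let $\bar f$ be its mean and $\|f\|$ its root mean square, both under the uniform distribution on its domain.

{\bf Assumption $A_\beta$}: The sign $\sigma$ is uniform. For both values $s=\pm1$ and all maps $f,g$ into a common Euclidean space,
\[
\Big|\,\E\big[\langle f(\vec x_I),g(\vec x_{I^c})\rangle\,\big|\,\sigma=s\big]-\langle\bar f,\bar g\rangle\Big|\le\beta\,\|f\|\,\|g\|.
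\]

\begin{lemma}\label{mix}
If $\mathcal Q$ has no solution, then \eqref{dist} satisfies Assumption $A_\beta$ with $\beta=2^{-R/2}$, where $I$ consists of the modes of $(a,c)$.
\end{lemma}

\begin{proof}
Write $f(a,c)=\sum_\lambda f_\lambda(a)(-1)^{\lambda\cdot c}$ and $g(b,c')=\sum_\lambda g_\lambda(b)(-1)^{\lambda\cdot c'}$. Averaging over $c$ gives
\[
\E[\langle f,g\rangle\mid\tau]=\sum_\lambda(-1)^{\tau\lambda\cdot w}\,\E_{a,b}\Big[(-1)^{a^{\top}\mathbf Z_\lambda b}\langle f_\lambda(a),g_\lambda(b)\rangle\Big].
\]
The term $\lambda=0$ equals $\langle\bar f,\bar g\rangle$. For $\lambda\ne0$, the matrix $\mathbf Z_\lambda$ has rank $r>R$. The kernel $(-1)^{a^{\top}\mathbf Z_\lambda b}$ is then a Hadamard matrix of order $2^r$ with uniformly repeated rows and columns. Its operator norm with respect to the uniform probability measures is $2^{-r/2}$. So the term is at most $\beta\|f_\lambda\|\|g_\lambda\|$ in absolute value. Now sum over $\lambda$, using the Cauchy--Schwarz inequality and Parseval's identity.
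\end{proof}

To handle tensors with arbitrarily large entries we use the following theorem of Forster \cite{Forster}.

\begin{lemma}\label{forster}
Let $f_1,\dots,f_M\in\mathbb R^K$, $M\ge K$, be vectors any $K$ of which are linearly independent. There is an invertible matrix $\mathbf A$ such that the unit vectors $\hat f_i=\mathbf Af_i/|\mathbf Af_i|$ satisfy $\frac1M\sum_i\hat f_i\hat f_i^{\top}=\frac1K\mathbf I$.
\end{lemma}

\begin{lemma}\label{pop}
Suppose that Assumption $A_\beta$ holds for $I$, and that the unfolding of $\mathcal X$ along $I$ has rank at most $K$, where $K\ge1$. Then

(i) $\Pr[\sigma\mathcal X(\vec x)\le0]\ge\frac1{2K}-\beta$;

(ii) if $\mathcal X$ is $1$-bounded, $|\E[\sigma\mathcal X(\vec x)]|\le\beta\sqrt K$.
\end{lemma}

\begin{proof}
Subtracting the two cases of Assumption $A_\beta$ gives
\begin{equation}\label{corr}
|\E[\sigma\langle f,g\rangle]|\le\beta\,\|f\|\,\|g\|.
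\end{equation}
The lemma is trivial for $\mathcal X=0$, so we may assume that the rank is exactly $K$.

For (i), write $\mathcal X(\vec x)=\langle f(\vec x_I),g(\vec x_{I^c})\rangle$ with values in $\mathbb R^K$. Perturb $f$ and $g$ slightly, so that any $K$ values of $f$ are independent, no value of $g$ is zero, and every nonzero entry keeps its sign. Take $\mathbf A$ from Lemma \ref{forster}. Let $\hat f$ and $\hat g$ be the unit vectors in the directions of $\mathbf Af$ and $\mathbf A^{-\top}g$, and put $F=\langle\hat f,\hat g\rangle$. Then $|F|\le1$, and $\sigma\mathcal X>0$ implies $\sigma F>0$. Therefore
\[
\sigma F\ge F^2-2\cdot\mathbf 1[\sigma\mathcal X\le0].
\]
Apply Assumption $A_\beta$ to the matrix-valued maps $\hat f\hat f^{\top}$ and $\hat g\hat g^{\top}$. Their values have Frobenius norm one and trace one, and the first has mean $\mathbf I/K$. This gives $\E[F^2]\ge1/K-\beta$. By \eqref{corr}, $\E[\sigma F]\le\beta$. Taking expectations in the last display proves (i).

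For (ii), take the singular value decomposition of the unfolding with respect to the uniform probability measures. Its singular values satisfy $\sum_is_i^2\le1$. It gives $\mathcal X=\langle f,g\rangle$ with $\|f\|^2=\|g\|^2=\sum_is_i\le\sqrt K$. Now apply \eqref{corr}.
\end{proof}

\subsubsection{Probabilistic Rank Analysis}
\

We next show that polynomially many observations defeat all low-rank tensors simultaneously. The following lemma collects standard facts. Part (i) follows from Warren's bound \cite{Warren,GJ} and Sauer's lemma. Part (ii) combines the $\epsilon$-net theorem \cite{HW} with the uniform convergence theorem \cite{VC}.

\begin{lemma}\label{vc}
(i) For each element $\xi$ of a finite set, let $p_\xi$ be a real polynomial of degree at most $\Delta$ in $s$ variables. The family of sets $\{\xi:p_\xi(\phi)\le0\}$, $\phi\in\mathbb R^s$, has VC dimension $O(s\log(2\Delta))$. A union of $T$ such families has VC dimension $O(s\log(2\Delta)+\log T)$.

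(ii) There is an absolute constant $C$ with the following property. Consider a family of events of VC dimension at most $v$, where $v\ge1$, and $m\ge2$ independent samples. With probability at least $1-1/m$, every event of probability at least $Cv\log m/m$ contains a sample, and the empirical frequency of every event is within $C\sqrt{v\log m/m}$ of its probability.
\end{lemma}

We state the requirements on the rank model in a form that also covers Section \ref{vector}.

{\bf Assumption $B_{\kappa,\beta}$}: For every $K\ge1$, the tensors of rank at most $K$ are covered by at most $(2d)^d$ families. In each family the entries are polynomials of degree at most $2d$ in at most $5dK^\kappa$ real parameters. Moreover, every tensor of rank at most $K$ has an unfolding of rank at most $K$ along a set $I$ for which Assumption $A_\beta$ holds.

\begin{proposition}\label{sample}
Fix $\kappa\in\{1,2,3\}$ and $0<\epsilon<1/4$. Let $m$ be sufficiently large. Suppose that $d\le m^{\epsilon/2}$ and that Assumption $B_{\kappa,\beta}$ holds with $\beta\le1/(4m)$. Draw $m$ independent observations $(\vec x_i,\sigma_i)$. With probability at least $1-2/m$, both of the following hold.

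(i) Every real tensor with $\sigma_i\mathcal X(\vec x_i)>0$ for all $i$ has rank greater than $m^{1/(\kappa+1)-\epsilon}$.

(ii) Every $1$-bounded tensor of rank at most $m^{1/\kappa-\epsilon}$ satisfies $\big|\frac1m\sum_i\sigma_i\mathcal X(\vec x_i)\big|\le m^{-\epsilon/5}$.
\end{proposition}

\begin{proof}
Consider the events $\{(\vec x,\sigma):\sigma\mathcal X(\vec x)\le t\}$, where $t\in\mathbb R$ and $\mathcal X$ has rank at most $K$. By Lemma \ref{vc}(i), their VC dimension is at most $v=O(dK^\kappa\log d)$.

For (i), take $K=\lfloor m^{1/(\kappa+1)-\epsilon}\rfloor$. By Lemma \ref{pop}(i), each event with $t=0$ has probability at least $1/(4K)$. Also $Kv\log m/m=O(m^{-3\epsilon/2}\log^2m)$, which tends to zero. By Lemma \ref{vc}(ii), with probability at least $1-1/m$ all these events contain a sample.

For (ii), take $K=\lfloor m^{1/\kappa-\epsilon}\rfloor$. The mean of a variable $Y\in[-1,1]$ is $1-\int_{-1}^1\Pr[Y\le t]\,dt$. So, with probability at least $1-1/m$, the empirical and true means of $\sigma\mathcal X(\vec x)$ differ by at most
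\[
2C\sqrt{v\log m/m}=O(m^{-\epsilon/4}\log m)
\]
for all $1$-bounded $\mathcal X$ of rank at most $K$. By Lemma \ref{pop}(ii), the true mean is at most $m^{-1/2}$ in absolute value.
\end{proof}

We can now state the result for CP rank.

\begin{theorem}\label{thmCP}
For every $0<\epsilon<1/4$ there is a randomized polynomial-time algorithm that maps $\mathcal Q$ to an integer $m$ and a sampled $2\times\cdots\times2$ tensor $\mathcal U_\Omega$ of order $d\le m^{\epsilon/2}$, with at most $m$ observed entries, all equal to $\pm1$. If $\mathcal Q$ has a solution, then $\mathcal U_\Omega$ always has a $\pm1$ completion of CP rank at most $4$. If $\mathcal Q$ has no solution, then with probability $1-o(1)$ we have $|\Omega|=m$ and

(i) every real tensor with the observed signs on $\Omega$ has CP rank greater than $m^{1/2-\epsilon}$;

(ii) for every $B>0$, every $B$-bounded tensor $\mathcal X$ of CP rank at most $m^{1-\epsilon}$ satisfies
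\begin{equation}\label{mse}
\frac1m\sum_{\vec x\in\Omega}\big(\mathcal X(\vec x)-\mathcal U(\vec x)\big)^2\ge1-2Bm^{-\epsilon/5}.
\end{equation}
\end{theorem}

\begin{proof}
Put $m=d^{\lceil2/\epsilon\rceil}$, which is polynomial in $N$. Draw $m$ observations from \eqref{dist}. If a location repeats, keep its first occurrence. When $\mathcal Q$ has a solution, Lemma \ref{yes} provides the completion.

Suppose that $\mathcal Q$ has no solution. Since $a$ is uniform and $n_1\ge N$, a location repeats with probability at most $m^22^{-N}=o(1)$. By Lemma \ref{mix}, CP rank satisfies Assumption $B_{1,\beta}$ with $\beta=2^{-R/2}$. As $R\ge(\log_2N)^2$, we have $\beta\le1/(4m)$ for large $N$. Proposition \ref{sample}(i) gives (i). For (ii), apply Proposition \ref{sample}(ii) to $\mathcal X/B$ and use $(\mathcal X-\sigma)^2\ge1-2\sigma\mathcal X$.
\end{proof}

\begin{remark}
The zero tensor has mean squared error $1$. So \eqref{mse} says that for $B=o(m^{\epsilon/5})$ the low-rank tensors do essentially no better than zero. In particular, none of them is a completion. The exponent in (ii) is optimal, because setting the missing entries to zero gives a $1$-bounded completion of CP rank at most $m$.
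\end{remark}

\section{Vector-Rank Cases}\label{vector}

\subsection{TT-Rank Tensor}

The same instances are hard for TT rank.

\begin{theorem}\label{thmTT}
Consider the algorithm of Theorem \ref{thmCP}. If $\mathcal Q$ has a solution, then $\mathcal U_\Omega$ always has a $\pm1$ completion of TT rank at most $2$. If $\mathcal Q$ has no solution, then with probability $1-o(1)$,

(i) every real tensor with the observed signs on $\Omega$ has TT rank greater than $m^{1/3-\epsilon}$;

(ii) every $B$-bounded tensor of TT rank at most $m^{1/2-\epsilon}$ satisfies \eqref{mse}.
\end{theorem}

\begin{proof}
The first claim is Lemma \ref{yes}. The set $I$ in Lemma \ref{mix} is an initial segment of the modes. Hence, if $\mathcal Q$ has no solution, TT rank satisfies Assumption $B_{2,\beta}$ with $\beta=2^{-R/2}$. Apply Proposition \ref{sample} with $\kappa=2$, as in the proof of Theorem \ref{thmCP}.
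\end{proof}

For rank determination this has the following consequence.

\begin{corollary}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\epsilon>0$ and $C>0$. Consider a randomized polynomial-time algorithm that always outputs an upper bound $\hat r$ on the least TT rank of a completion of its input. It cannot achieve $\hat r\le m^{1/3-\epsilon}$ with probability at least $2/3$ on all inputs that have a completion of TT rank at most $2$. Nor can it achieve $\hat r\le d^C$ on these inputs. The same holds for CP rank, with promised rank $4$ and exponent $1/2-\epsilon$.
\end{corollary}

\begin{proof}
Otherwise, comparing $\hat r$ with the threshold in part (i) of Theorem \ref{thmTT} or Theorem \ref{thmCP} would decide $\mathcal Q$ with bounded error. For the bound $d^C$, choose the parameter $\epsilon$ of the reduction so small that $C\epsilon/2<1/3-\epsilon$.
\end{proof}

\begin{remark}
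The promised TT rank cannot be reduced to one. A rank-one completion of $\pm1$ data can be replaced by one whose factors have entries $\pm1$, and finding such factors amounts to solving a linear system over $\F_2$.
\end{remark}

The next theorem shows that the exponent in Theorem \ref{thmTT}(ii) is optimal. Its peeling step is the one used in Bloomier filters \cite{Bloomier}.

\begin{theorem}\label{alg}
Fix an integer $t\ge1$. Given any $m$ entries in $[-1,1]$ of a $2\times\cdots\times2$ tensor, one can compute in expected polynomial time a TT decomposition of a $2^t$-bounded completion of TT rank $O(t\,m^{1/2+1/t})$.
\end{theorem}

\begin{proof}
Let $s=\lceil\sqrt m\rceil$. Call a binary string {\em heavy} if it is a prefix of more than $s$ observed locations. There are at most $m/s$ heavy strings of each length, and none of length $d$. Let $\pi(\vec x)$ be the shortest prefix of $\vec x$ that is not heavy. Group the observed locations by $\pi$. Each group has at most $s$ members.

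Let $\ell$ be the least integer with $2^\ell\ge s(2m)^{1/t}$. Draw independent uniform linear maps $H_1,\dots,H_t:\F_2^d\to\F_2^\ell$. In round $j=1,\dots,t$, remove every remaining location whose value under $H_j$ is shared by no other remaining location of its group. Given the past, a location survives a round with probability at most $s2^{-\ell}\le(2m)^{-1/t}$. So all locations are removed with probability at least $1/2$. Repeat until this happens.

We define tables $F_{\pi,j}:\F_2^\ell\to\mathbb R$ for $j=t,t-1,\dots,1$. If $\vec x$ belongs to group $\pi$ and was removed in round $j$, put
\[
F_{\pi,j}(H_j\vec x)=\mathcal U(\vec x)-\sum_{j'>j}F_{\pi,j'}(H_{j'}\vec x).
\]
All other table values are zero. For every $\vec x\in\F_2^d$, set
\[
\mathcal X(\vec x)=\sum_{j=1}^tF_{\pi(\vec x),j}(H_j\vec x).
\]
If $\vec x$ was removed in round $j$ and $j'<j$, then no location of its group removed in round $j'$ has the value $H_{j'}\vec x$. Hence $F_{\pi,j'}(H_{j'}\vec x)=0$, and $\mathcal X$ is a completion. By downward induction $|F_{\pi,j}|\le2^{t-j}$, so $\mathcal X$ is $2^t$-bounded.

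For $0\le i\le d$, list the following functions of the suffix $\vec z\in\F_2^{d-i}$: the restrictions $\mathcal X(\pi,\vec z)$ for the heavy strings $\pi$ of length $i$, and the indicators of the events $H_j(0,\vec z)=\nu$ for $1\le j\le t$ and $\nu\in\F_2^\ell$. The list has at most $m/s+t2^\ell=O(t\,m^{1/2+1/t})$ members. The restriction of $\mathcal X$ to a prefix that is not heavy is an explicit combination of the indicators, because the $H_j$ are linear. Also, fixing the next bit turns an indicator into an indicator. Thus $\mathcal X$ lies in the span of the list for $i=0$, and fixing the next bit turns each member of list $i$ into an explicit combination of the members of list $i+1$. The coefficients are the TT cores.
\end{proof}

\subsection{Tree-Rank Tensor}

One might hope to avoid Theorem \ref{thmTT} by adapting the order of the modes, or the whole tree, to the data. The following theorem rules this out.

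\begin{theorem}\label{thmtree}
For every $0<\epsilon<1/4$ there is a reduction as in Theorem \ref{thmCP}, producing a sampled $4\times\cdots\times4$ tensor, with the following properties. If $\mathcal Q$ has a solution, there is always a $\pm1$ completion of CP rank at most $4$, and so all its unfoldings have rank at most $4$. If $\mathcal Q$ has no solution, then with probability $1-o(1)$,

(i) both conclusions of Theorem \ref{thmTT} hold for every order of the modes;

(ii) every real tensor with the observed signs has tree rank greater than $m^{1/4-\epsilon}$, and every $B$-bounded tensor of tree rank at most $m^{1/3-\epsilon}$ satisfies \eqref{mse}.
\end{theorem}

\begin{proof}
Let $G=\F_2^{n_1+n_2+k}$ and $d=100\dim G$. Identify the four indices of each mode with $\F_2^2$, and draw a uniform linear map $P:(\F_2^2)^d\to G$. For a nonzero linear functional $\chi$ on $G$, the functional $\chi\circ P$ vanishes on each mode independently with probability $1/4$. By Hoeffding's inequality, it vanishes on at least $d/3$ modes with probability at most $e^{-d/72}$. There are fewer than $2^{d/100}$ choices of $\chi$. Hence, with probability $1-o(1)$,
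\begin{equation}\label{onto}
\text{the restriction of $P$ to every set of at least $d/3$ modes is onto $G$.}
\end{equation}
If $P$ itself is not onto, replace it by a fixed surjection.

To generate an observation, draw $a,b,\tau$ as before and put $\gamma=(a,b,\Phi(a,b)+\tau w)\in G$. Choose $\vec x$ uniformly subject to $P\vec x=\gamma$, and set $\sigma=(-1)^\tau$. Output $m=d^{\lceil2/\epsilon\rceil}$ observations, treating repetitions as before. Since $\vec x$ determines $a$, repetitions have probability $o(1)$.

Suppose that $\mathcal Q$ has a solution, and take $\lambda,u,v$ as in Lemma \ref{yes}. The function $(a,b,c)\mapsto(-1)^{\lambda\cdot c+(a\cdot u)(b\cdot v)}$ is a combination of four characters of $G$, and its value at $\gamma$ is $\sigma$. Its composition with $P$ is the required completion.

Suppose that $\mathcal Q$ has no solution. Given $\tau$, the mean at $\gamma$ of a nontrivial character $(\xi,\xi',\lambda)$ of $G$ is
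\[
\pm\,\E_{a,b}\,(-1)^{\xi\cdot a+\xi'\cdot b+a^{\top}\mathbf Z_\lambda b}.
\]
This is zero if $\lambda=0$. Otherwise its absolute value is at most $\Pr_b[\mathbf Z_\lambda b=\xi]\le2^{-R}$.

Assume \eqref{onto}, and let $d/3\le|I|\le2d/3$. Given $\gamma$, the images of $\vec x_I$ and $\vec x_{I^c}$ in $G$ are distributed as $\eta$ and $\eta+\gamma$, with $\eta$ uniform. Given these images, $\vec x_I$ and $\vec x_{I^c}$ are independent and uniform on their fibers. Averaging $f$ and $g$ over the fibers preserves their means and does not increase their norms. Fourier expansion on $G$ and the Cauchy--Schwarz inequality then give Assumption $A_\beta$ for $I$, with $\beta=2^{-R}$.

Every order of the modes has an initial segment of size $d/2$. Every tree with inner degrees three has an edge with at least $d/3$ leaves on each side. Hence the TT rank minimized over all orders satisfies Assumption $B_{2,\beta}$, and the tree rank satisfies Assumption $B_{3,\beta}$. Proposition \ref{sample} completes the proof.
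\end{proof}

\section{Conclusions}\label{concl}

We have studied how well the rank of a sampled tensor can be bounded in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best bound that can be guaranteed grows as a power of the number of observations, even for $\pm1$ data of TT rank $2$ or CP rank $4$. For bounded completions the exponent is exactly $1/2$ in the TT model and exactly $1$ in the CP model. Thus any guarantee that the rank of an efficiently computed completion is close to the true rank needs assumptions beyond low rank, such as genericity of the data or uniform sampling.

Two questions remain. For unrestricted completions we have placed the exponent between $1/3$ and $1/2$ for TT rank, and between $1/2$ and $1$ for CP rank. The loss comes from the factor $1/K$ in Lemma \ref{pop}(i), and we do not know the exact values. We also do not know whether a gap between constant and polynomial rank is hard for matrices or for tensors of fixed order.

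\end{document}
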